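# NO DETERMINISTIC WOLFE STEP-SIZE SELECTION PROCEDURE GLOBALIZES THE BFGS METHOD IN DIMENSION FOUR OR MORE

Claude

*Autonomous unpublished manuscript*

**Résumé.** On fixe les deux constantes de Wolfe, une dimension au moins égale à quatre et une procédure déterministe qui choisit un pas de Wolfe d'après le comportement du critère le long des droites de recherche. On construit une fonction lisse, à ensembles de niveau compacts et à point critique unique, sur laquelle la méthode de BFGS munie de cette procédure échoue. Le résultat s'étend à la classe de Broyden restreinte et à un algorithme sécant réduit.

**Abstract.** Counterexamples to the global convergence of the BFGS method prescribe particular step-sizes. They leave open whether a better selection among the Wolfe step-sizes could make the method converge on every smooth function. We show that it cannot, if the Wolfe constants are fixed, the dimension is at least four and the selection is deterministic. The selection procedure may use the whole history and know the objective, with all its derivatives, on the whole of every search line. It may also choose each update in the restricted Broyden class. For every such procedure and all starting data, we construct a $C^\infty$ function with compact level sets, whose only critical point is a nondegenerate minimizer, on which the gradients stay bounded away from zero. As a consequence, no choice of the interpolation and extrapolation rules removes the assumption of bounded matrices from the global convergence theorem for Gilbert's reduced secant algorithm.

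## 1. Introduction

Let $\mathcal F$ be the set of $C^\infty$ functions $f:\mathbb R^p\to\mathbb R$ whose level sets $\{f\le c\}$ are compact. To minimize such a function, a secant method starts from a point $x_0$ and a positive definite matrix $B_0$ and sets

$$x_{k+1}:=x_k-\tau_kB_k^{-1}g_k,\qquad g_k:=\nabla f(x_k).\tag{1.1}$$

With $\delta_k:=x_{k+1}-x_k$ and $\gamma_k:=g_{k+1}-g_k$, the matrix is updated by

$$B_{k+1}:=B_k-\frac{B_k\delta_k\delta_k^TB_k}{\delta_k^TB_k\delta_k}+\frac{\gamma_k\gamma_k^T}{\gamma_k^T\delta_k}+\varphi_k(\delta_k^TB_k\delta_k)\,\varrho_k\varrho_k^T,\qquad \varrho_k:=\frac{\gamma_k}{\gamma_k^T\delta_k}-\frac{B_k\delta_k}{\delta_k^TB_k\delta_k}.\tag{1.2}$$

The values $\varphi_k\in[0,1]$ form the *restricted Broyden class*, whose ends are the BFGS formula ($\varphi_k=0$) and the DFP formula ($\varphi_k=1$). Positive definiteness is preserved if the step-size $\tau_k>0$ satisfies the conditions of Wolfe (1969),

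$$f(x_{k+1})\le f(x_k)+\alpha_1\,g_k^T\delta_k,\tag{1.3}$$

$$g_{k+1}^T\delta_k\ge\alpha_2\,g_k^T\delta_k,\tag{1.4}$$

where $0<\alpha_1<\alpha_2<1$ are fixed.

It is tempting to let the step-size selection take care of everything, so that the update is never skipped or altered. Gilbert (1988) carried this principle over to equality constrained problems. His global convergence theorem, however, assumes that the matrices and their inverses remain bounded. Under suitable convexity hypotheses, no such assumption is needed: see Powell (1976), Byrd, Nocedal and Yuan (1987) and, for reduced methods, Byrd and Nocedal (1991).

Without convexity, Powell (1984), Dai (2002) and Mascarenhas (2004) gave examples of failure. In those of Dai (2013) and Mascarenhas (2014), the step-sizes are equal to one and are exact minimizers, and the latter example has bounded level sets. Diao (2026) obtains failure for all Wolfe constants, with first local minimizers and unbounded iterates. Liu, Wang, Wen, Yuan and Zhang (2026) show that the DFP method can fail with certain strong Wolfe steps even on a uniformly convex function.

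Each of these examples exhibits one unfortunate sequence of step-sizes. But (1.3)-(1.4) hold on a whole interval, and another point of that interval gives another matrix and another direction. Could a procedure use this freedom, for instance when it sees the matrices deteriorate, to guarantee convergence? The question of a line search that globalizes the BFGS method is usually attributed to Dai (2002), and modified Wolfe conditions have been proposed with this aim by Yuan, Wei and Lu (2017). We give the word procedure a wide meaning.

**Definition 1.1.** Let $p,\alpha_1,\alpha_2,x_0,B_0$ be given. A *deterministic Wolfe procedure* associates with each $f\in\mathcal F$ a sequence of pairs $(\tau_k,\varphi_k)\in\,]0,\infty[\,\times[0,1]$, infinite unless some $g_k$ vanishes, with the following two properties.

(a) The iteration (1.1)-(1.2) satisfies (1.3)-(1.4).

(b) If $\tilde f\in\mathcal F$ coincides with $f$ in a neighborhood of the search lines $x_i+\mathbb RB_i^{-1}g_i$, $0\le i\le k$, then the pairs of index at most $k$ are the same for $f$ and $\tilde f$.

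No continuity, invariance or bound on the work is required.

The aim of this paper is to prove that, for $p\ge4$, *every* deterministic Wolfe procedure fails on some $f\in\mathcal F$ having a single critical point (theorem 5.1). Theorem 5.2 draws the consequence for the reduced secant algorithm.

Two ideas are borrowed. The function is built while the procedure runs, as with the resisting oracles of Nemirovski and Yudin (1983). The iterates approach a level set near which the function is affine in the normal variable, as in the examples of Dai and Mascarenhas. There is, however, no orbit that can be prescribed here, and the matrix remembers all the choices of the procedure. We show that these choices act on the normalized state, up to small errors, by scalings. These scalings commute with an action of $SL_3(\mathbb R)$ that is under our control, so that their accumulation can be undone by Gaussian elimination.

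Section 2 studies one iteration. Section 3 describes how to answer the procedure, and section 4 turns the answers into a function.

## 2. The displacements

In sections 2 to 4 we take $p=4$ and write $x=(X,z)\in\mathbb R^3\times\mathbb R$ and $X=(u,v)\in\mathbb R\times\mathbb R^2$. In this section the index $k$ is dropped and $+$ stands for $k+1$.

### 2.1. A decomposition of the update

Put $\nu:=g^TB^{-1}g$ and $C:=B-gg^T/\nu$. The matrix $C$ is positive semidefinite and its kernel is spanned by the search direction, whose $u$-component will always be nonzero. Completing the square, we write, for $(y,\zeta)\in\mathbb R^3\times\mathbb R$,

$$(y,\zeta)^TC\,(y,\zeta)=y^TGy+S(\zeta-\xi^Ty)^2,\qquad g^T(y,\zeta)=a^Ty+w(\zeta-\xi^Ty).\tag{2.1}$$

Here $S>0$ and $w=\partial f/\partial z$. The search direction is a positive multiple of $(d,\xi^Td)$, where $d=\pm(1,s)$. We call $s\in\mathbb R^2$ the *slope*. The matrix $G$ is positive semidefinite with kernel $\mathbb Rd$, and $P:=-a^Td>0$.

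Suppose that $\delta=t\,(d,\xi^Td)$ with $t>0$, and that

$$g_+^T(y,\zeta)=\tilde a^Ty+w_+(\zeta-\xi^Ty),\qquad \tilde a=\sigma a+\eta,\quad\eta^Td=0,\quad0<\sigma<1.\tag{2.2}$$

Set

$$e:=\gamma^T\delta=(1-\sigma)tP,\qquad Y:=w_+-w,\qquad\omega:=w_+-\sigma w,\qquad\bar\eta:=g_+-\sigma g.$$

Since $B\delta=-\tau g$ and $\tau\nu=tP$, we have $\varrho=\bar\eta/e$, and (1.2) becomes

$$B_+=C+\mu\,\bar\eta\bar\eta^T+\gamma\gamma^T/e,\qquad\mu:=\frac{\varphi}{(1-\sigma)^2\nu}.\tag{2.3}$$

The matrix $C+\mu\bar\eta\bar\eta^T$ has the same kernel as $C$. Completing the square again shows that the general case reduces to the case $\mu=0$ through the simultaneous substitution

$$S\to S':=S+\mu\omega^2,\quad\xi\to\xi-\frac{\mu\omega}{S'}\eta,\quad a\to a-\frac{w\mu\omega}{S'}\eta,\quad G\to G+\frac{\mu S}{S'}\eta\eta^T,\quad\eta\to\frac S{S'}\eta.\tag{2.4}$$

It leaves $d,P,\sigma,w,w_+$ unchanged.

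**Lemma 2.1.** *Let $\mu=0$. Define $b$ by $Gb=\eta$ and $a^Tb=0$, and put $q:=\eta^Tb\ge0$. The $X$-component of $-(1-\sigma)B_+^{-1}g_+$ is*

$$\theta td-b,\qquad\theta:=\sigma+(q+\omega Y/S)/e.\tag{2.5}$$

*If its $u$-component is nonzero, then*

$$(1-\sigma)^2\nu_+=\sigma^2e+q+\omega^2/S,\qquad-a_+^T(\theta td-b)=(1-\sigma)\nu_+,\tag{2.6}$$

$$S_+=S+\frac{Y^2}e-\frac{w_+^2}{\nu_+},\qquad S_+(\xi_+-\xi)=\frac{w_+}{\nu_+}\tilde a-\frac Ye(\tilde a-a),\qquad a_+=\tilde a+w_+(\xi_+-\xi).\tag{2.7}$$

*Moreover, for $y\in a_+^\perp$ and $\zeta:=(\xi_+-\xi)^Ty$,*

$$y^TG_+y=y^TGy+S\zeta^2+(a^Ty+w\zeta)^2/e.\tag{2.8}$$

**Proof.** Take $z-\xi^TX$ as last coordinate. Then $C=\mathrm{diag}(G,S)$, $g=(a,w)$, $\bar\eta=(\eta,\omega)$ and $\delta=(td,0)$. The vector

$$\bar b:=\Big(b+\frac{w\omega}{SP}\,d,\ \frac\omega S\Big)$$

satisfies $C\bar b=\bar\eta$ and $g^T\bar b=0$. Since $\gamma=\bar\eta-(1-\sigma)g$, we have $\gamma^T\bar b=q+\omega^2/S=:\bar q$. Hence

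$$B_+\big((\sigma+\bar q/e)\delta-\bar b\big)=\sigma\gamma-\bar\eta=-(1-\sigma)g_+.$$

The $X$-component of the vector in parentheses is (2.5), and its scalar product with $g_+$ gives (2.6). The last column of $C_+=C+\gamma\gamma^T/e-g_+g_+^T/\nu_+$ gives $S_+$ and $\xi_+$, hence (2.7). Evaluating $C_+$ at $(y,\zeta)$, which is orthogonal to $g_+$, gives (2.8). ∎

### 2.2. Amplitude and shape

Let $T$ be the quadratic form $G$ restricted to the plane $a^\perp$. It is positive definite, and $G$ is $T$ composed with the projection onto $a^\perp$ along $d$. With the determinant taken in an orthonormal basis,

$$|a|^2\det T=a^T(\mathrm{adj}\,G)\,a.\tag{2.9}$$

Let $\mathcal M$ be the manifold of pairs $(a,T)$, with $T$ positive definite on $a^\perp$, such that $|a|^2\det T=1$. To compare two pairs, we extend $T$ by zero in the direction $a$.

The construction depends on one large parameter $\Lambda$. We define the *amplitude* $\varepsilon$ and the *shape* $\pi\in\mathcal M$ of the iteration by

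$$\varepsilon^4:=\Lambda^{-2}|a|^2\det T,\qquad\pi:=\big(a/\varepsilon,\ T/(\Lambda\varepsilon)\big).$$

By (2.9), $SL_3(\mathbb R)$ acts on $\mathcal M$ through $A\cdot(a,T):=(A^{-T}a,\,T\circ A^{-1})$. This action is transitive. Indeed, a suitably oriented $T$-orthonormal basis of $a^\perp$, completed by a vector $y$ with $a^Ty=1$, has determinant one. The action commutes with the scalings

$$R_\sigma(a,T):=(\sigma^{1/2}a,\ \sigma^{-1/2}T).$$

Multiplying $a$ by $\sigma$, with $T$ fixed, changes $(\varepsilon,\pi)$ into $(\sigma^{1/2}\varepsilon,R_\sigma\pi)$.

For $s,l\in\mathbb R^2$, define

$$\ell(s,l):=(-l^Ts,\ l)\in\mathbb R^3,\qquad A(s,l):=I+(1,s)\,\ell(s,l)^T\in SL_3(\mathbb R).$$

We have $A(s,l)A(s,l')=A(s,l+l')$. The elementary matrices relative to the basis $(1,0,0)$, $(1,1,0)$, $(1,0,1)$ are of this form. By Gaussian elimination, there is therefore an integer $N_0$ such that *every element of $SL_3(\mathbb R)$ is a product of at most $N_0$ matrices $A(s,l)$ with $|s|\le1$ and $l\ne0$.*

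### 2.3. Turns and shears

Put $\sigma_0:=\alpha_1/2$ and $M:=4/\alpha_1$. A *move* is played as follows. We announce a length $L$ and a formula for the vector $\eta$ of (2.2). The procedure then chooses arbitrarily

$$t\in[L,ML],\qquad\sigma\in[\sigma_0,\alpha_2],\qquad\varphi\in[0,1].\tag{2.10}$$

Section 4 will show that the Wolfe conditions can be made to enforce (2.2) and (2.10). Two formulas are used.

- The *turn* towards $d'=\pm(1,s')$, where $P':=-a^Td'>0$, has $\eta:=\sigma tG\beta$ with $\beta:=d-(P/P')d'\in a^\perp$.
- The *shear* of parameter $l$ has $\eta:=-\sigma\,\big(a^T(1,s)\big)\,\ell(s,l)$, so that $\tilde a=\sigma A(s,l)^{-T}a$.

A move is *ordinary* if $w=w_+=\Lambda^{-2}$. It is *crossing* if $\{w,w_+\}=\{\Lambda^{-2},1\}$.

**Lemma 2.2.** *Let $K\subset\mathcal M$ be compact and let $0<c<1$. Suppose that $\pi\in K$, $|s|\le2$, $P\ge c\varepsilon$, $S\varepsilon\ge c$, and that the move is one of the following:*

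*(T) an ordinary turn with $L=\Lambda^{-2}$, $|s'|\le2$, $P'\ge c\varepsilon$ and $\nu\ge c\varepsilon$;*

*(S) an ordinary shear with $c\le L\le1/c$, $c/\Lambda\le|l|\le1/c$ and $\nu\ge c|l|^2\varepsilon$;*

*(C) a crossing shear with $c\le L\le1/c$, $|l|=1$ and $\nu\ge c\varepsilon$.*

*Then the following holds for large $\Lambda$, with constants that depend only on $K,c,\alpha_1,\alpha_2$.*

*(i) In all cases, $\xi_+-\xi=O(\varepsilon)$ and $\nu_+\ge\sigma_0^2(1-\alpha_2)LP$.*

*(ii) In case (T), $d_+=d'+O(1/\Lambda)$. In cases (S) and (C), $d_+=d+O(1/\Lambda)$ and $\eta^Td_+\le-c'|\eta||l|/\Lambda$ for some $c'>0$.*

*(iii) With $A:=I$ in case (T) and $A:=A(s,l)$ in case (S),*

$$\pi_+=R_\sigma A\cdot\pi+O(1/\Lambda),\qquad\varepsilon_+/\varepsilon=\sigma^{1/2}+O(1/\Lambda),\qquad S_+/S=1+O(1/\Lambda).$$

*Up to $O(\varepsilon/\Lambda)$, $P_+$ equals $\sigma P'$ in case (T) and $\sigma P$ in case (S).*

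*(iv) In case (C), $\pi_+$ lies in a compact set $K'$ and, for some $c''>0$,*

$$P_+\ge c''\varepsilon_+,\qquad S_+\varepsilon_+\ge c'',\qquad c''\le\varepsilon_+/\varepsilon\le1+O(1/\Lambda).$$

*Point (iv) does not require the hypothesis $S\varepsilon\ge c$.*

**Proof.** The two nonzero eigenvalues of $G$ are of exact order $\Lambda\varepsilon$. The numbers $|a|$ and $P$ are of exact order $\varepsilon$, and $e$ is of exact order $L\varepsilon$. In a turn $\eta=O(\varepsilon/\Lambda)$, and in a shear $|\eta|$ is of exact order $|l|\varepsilon$. In all cases, therefore,

$$\mu|\eta|^2+|\eta|^2/e=O(\varepsilon).\tag{2.11}$$

*The substitution (2.4).* By (2.11), it changes $G$ by $O(\varepsilon)$, and it preserves the kernel of $G$.

In an ordinary move, $\mu=O(\Lambda^2/\varepsilon)$ and $|\omega|\le\Lambda^{-2}$. So $S$ and $\eta$ are multiplied by $1+O(\Lambda^{-2})$, $\xi$ changes by $O(\varepsilon)$ and $a$ changes by $O(\varepsilon/\Lambda^2)$.

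In a crossing move, for large $\Lambda$,

$$\tfrac12\le|Y|\le1,\qquad\sigma_0/2\le\omega/Y\le(1-\Lambda^{-2})^{-1}.\tag{2.12}$$

So $\xi$ and $a$ change by at most $|\eta|/|\omega|=O(\varepsilon)$. The vector $\eta$ is multiplied by a factor in $]0,1]$. This factor is bounded away from zero if $S\varepsilon\ge c$, because $\mu=O(1/\varepsilon)$.

We now apply lemma 2.1 to the substituted data. The bound on $\nu_+$ follows from $\nu_+\ge\sigma^2e$.

*The direction.* We have $b=O(|\eta|/(\Lambda\varepsilon))$, and $q$ is of exact order $|\eta|^2/(\Lambda\varepsilon)$.

In a turn, $b=\sigma t\beta+O(t/\Lambda)$ and $\theta=\sigma+O(1/\Lambda)$. Thus (2.5) equals $\sigma t\,[(P/P')d'+O(1/\Lambda)]$.

In a shear, $\omega Y\ge0$, so that $\theta\ge\sigma_0$ and

$$d_+=(\theta td-b)/(\theta t+O(1/\Lambda))=d+O(1/\Lambda).$$

When $S\varepsilon\ge c$, we also have $\theta=O(1)$. Then $\eta^Td_+=-q/(\theta t+O(1/\Lambda))$ completes (ii).

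*Ordinary moves.* Here $Y=0$, $w_+/\nu_+=O(1/\varepsilon)$ and $w_+^2/(S\nu_+)=O(\Lambda^{-2})$. By (2.7),

$$S_+/S=1+O(\Lambda^{-2}),\qquad a_+=(S/S_+)\tilde a,$$

and $\xi_+-\xi$ is a multiple of $\tilde a$ of size $O(\varepsilon)$. In (2.8) we then have $\zeta=0$ and $a^Ty=-\eta^Ty/\sigma$. By (2.11), $T_+$ is the restriction of $G$ to $\tilde a^\perp$, up to $O(\varepsilon)$.

In a turn, $\tilde a=\sigma a+O(\varepsilon/\Lambda)$. In a shear, $A^{-1}y-y\in\mathbb Rd$ for all $y$, so the restriction of $G$ to $(A^{-T}a)^\perp$ is $T\circ A^{-1}$. The substitution affects $a/\varepsilon$, $\tilde a/\varepsilon$ and $G/(\Lambda\varepsilon)$ only by $O(1/\Lambda)$. This proves (iii).

*Crossing moves.* From (2.6), (2.7) and $(1-\sigma)w_+=\omega-\sigma Y$, we get

$$\Big(q+\frac{\sigma^2eS+\omega^2}S\Big)S_+=q\Big(S+\frac{Y^2}e\Big)+\frac{(\sigma eS+\omega Y)^2}{eS}.$$

By (2.12), $\sigma eS+\omega Y\ge\frac{\sigma_0}2(eS+Y^2)$ and $\sigma^2eS+\omega^2\le4(eS+Y^2)$. Hence

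$$S_+\ge(\sigma_0/4)^2\,(S+Y^2/e).\tag{2.13}$$

Now (2.7) gives $\xi_+-\xi=O(1/S_+)=O(\varepsilon)$ and $a_+=O(\varepsilon)$. Also $S|\xi_+-\xi|^2=O(\varepsilon)$. By (2.8), $T_+$ is the restriction of $G$ to $a_+^\perp$, up to $O(\varepsilon)$. By (2.5) and (2.6),

$$\frac{P_+}P=\frac{\sigma^2e+q+\omega^2/S}{\sigma e+q+\omega Y/S}\,\big(1+O(1/\Lambda)\big).$$

The fraction on the right is a weighted mean of $\sigma$, $1$ and $\omega/Y$. So $a_+^Td/a^Td$ lies between $\sigma_0/3$ and $1+O(1/\Lambda)$. In particular $a_+^\perp$ is uniformly transversal to $d$. Since $\mathrm{adj}\,G$ is a multiple of $dd^T$, (2.9) gives

$$(\varepsilon_+/\varepsilon)^4=(a_+^Td/a^Td)^2+O(1/\Lambda).$$

Together with (2.13), these facts prove (iv) and the rest of (i). ∎

## 3. The strategy

We now arrange the moves so that lemma 2.2 applies forever. Each new search ray must also stay away from the earlier search lines, on which the function can no longer be changed.

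Fix a $C^\infty$ function $W:\mathbb R\to[\Lambda^{-2},1]$, equal to $1$ for $|u|\le2M$ and to $\Lambda^{-2}$ for $|u|\ge2M+1$. We always take $w_k=W(u_k)$.

Moves are grouped in *blocks*, and blocks in *rounds* $j=0,1,\dots$. During round $j$, distances and all the quantities of section 2 are computed in the coordinates

$$(u,\ v/r_j,\ z),\qquad r_j:=(j+\Lambda)^{-2}.$$

This is legitimate because (1.1)-(1.4) are invariant under linear changes of variables. Passing to the coordinates of the next round changes $\pi$ and $d$ by $O(1/\Lambda)$ and multiplies $\varepsilon$ by $1+O(1/\Lambda)$. It leaves $S,P,\nu$ unchanged and does not decrease distances.

We shall use the constants

$$U:=(2M+1)^2,\qquad L_0:=\frac1{80M^2(N_0+1)},\qquad C_0:=8U+8,\qquad N_1:=\lceil8M(3C_0+4)\rceil.$$

Let $D_k:=X_k+\mathbb Rd_k\subset\mathbb R^3$ be the projection of the $k$-th search line. During round $j$, an index or a line is called *recent* if it belongs to a round $i$ with $j-N_1<i\le j$.

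### 3.1. A block

A block has a nominal slope $\bar s$ with $|\bar s|\le1$, a parameter $l\ne0$ and two lengths $L',L''$. It uses a radius $\rho_0\le1/10$, which is fixed in section 3.3. Suppose that it starts at index $k$.

**Block:** (3.1)

1. For each recent $i\le k$, take a plane $E_i$ containing $D_i$ and $X_k$. If $k>0$, take $E_{k-1}=E_k$.
2. Choose $s'$ with $|s'-\bar s|\le\rho_0$ such that $(1,s')$ has a component of modulus at least $c_1$ along $a_k/|a_k|$ and along the unit normal of each $E_i$. Give $d'=\pm(1,s')$ the sign for which $a_k^Td'<0$.
3. Play the turn towards $d'$, with length $\Lambda^{-2}$.
4. Play the shear of parameter $l/\Lambda$, with length $L_0$.
5. Play two shears of parameter $l$, with lengths $L'$ and $L''$.

A round will have at most $N_0+1$ blocks, so statement 2 involves a bounded number of unit vectors. Each of them excludes from the disc $|s'|\le2$ a set of area $O(c_1)$. Statement 2 can therefore be executed with some $c_1>0$ that depends only on $\rho_0,N_0,N_1$.

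Statement 4 brings $\nu$ back to the order of $\varepsilon$ after the short turn. By lemma 2.2, a block of ordinary moves changes $\pi$ into

$$R_\sigma A(s',2l)\cdot\pi+O(1/\Lambda),\qquad\sigma_0^4\le\sigma\le1.\tag{3.2}$$

### 3.2. The transport block

Let $\pi_*\in\mathcal M$ consist of $a_*:=(0,-1,0)$ and the Euclidean form on $a_*^\perp$. Choose compact neighborhoods $K_0'$ and $K_0$ of the arc $\{R_\sigma\pi_*:\sigma_0^{4N_0}\le\sigma\le1\}$, with $K_0'\subset\mathrm{int}\,K_0$ and $|\,a/|a|-a_*|\le1/10$ on $K_0$.

Each round ends with a *transport block*. Let $u$ be the first coordinate at the start of the round. The transport block has $\bar s:=(-\mathrm{sign}\,u,\,0)$, $l:=(1,0)$ and

$$L'=L''=\frac1{2M}\ \text{ if }|u|>2M+3,\qquad L'=4,\ \ L''=4M+2\ \text{ otherwise.}\tag{3.3}$$

Suppose that it starts with $\pi\in K_0$, that its first two moves are ordinary and that lemma 2.2 applies to its four moves. Then $d'$ is within $1/10$ of $(-\mathrm{sign}\,u,1,0)$, and $P'\ge|a|/2$.

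After the first two moves, for large $\Lambda$, the shape lies in a compact set and $P/\varepsilon$, $\nu/\varepsilon$ have positive lower bounds. That set and those bounds depend only on $\alpha_1,\alpha_2$. We apply (iii) or (iv) to the last two moves. This gives a compact set $K_1\ni\pi_*$ and a number $c_2>0$, *depending only on $\alpha_1,\alpha_2$*, such that at the start of the next round

$$\pi\in K_1,\qquad\text{and}\quad S\varepsilon\ge c_2\ \text{ if the last two moves were crossing.}\tag{3.4}$$

### 3.3. A round

For each $\pi\in K_1$, section 2.2 provides a list $(s_i,l_i)_{1\le i\le N}$, with $N\le N_0$, $|s_i|\le1$ and $l_i\neq0$, such that

$$A(s_N,2l_N)\cdots A(s_1,2l_1)\cdot\pi=\pi_*.$$

By continuity and the compactness of $K_1$, we can fix finitely many such lists and a radius $\rho_0\le1/10$ with the following property. For each $\pi\in K_1$, one of the lists satisfies

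$$R_\sigma A(s_N',2l_N)\cdots A(s_1',2l_1)\cdot\pi\in K_0'\quad\text{whenever }|s_i'-s_i|\le\rho_0,\ \ \sigma_0^{4N_0}\le\sigma\le1.\tag{3.5}$$

**Round:** (3.6)

1. Select a list that satisfies (3.5) for the current shape.
2. For $i=1,\dots,N$, play the block with $\bar s=s_i$, $l=l_i$ and $L'=L''=L_0$.
3. Play the transport block.

The first round starts from an arbitrary amplitude $\varepsilon_0>0$ and

$$x_0=(2M+2,0,0,0),\quad\pi_0=\pi_*,\quad d_0=(1,1,0),\quad\xi_0=0,\quad S_0=1/\varepsilon_0,\quad\nu_0=\varepsilon_0.$$

Through (2.1), these data determine $g_0$, $C$ and the positive definite matrix $B_0=C+g_0g_0^T/\nu_0$.

Let $V_j$ be the value of the unscaled coordinate $v_1$ at the start of round $j$, and put $\lambda_j(X):=(v_1-V_j)/r_j$.

**Proposition 3.1.** *If $\Lambda$ is large enough, the rounds can be played forever, whatever the choices (2.10). There are positive constants $c_*$ and $C_*$, depending on $\Lambda$ but not on $\varepsilon_0$ or on these choices, such that the following holds for every index $k$ of every round $j$.*

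*(i) We have $|u_k|\le U$ and $|s_k|\le2$. The ratios $|a_k|/\varepsilon_k$, $P_k/\varepsilon_k$ and $\varepsilon_{k+1}/\varepsilon_k$ lie in $[c_*,C_*]$, and*

$$|\xi_{k+1}-\xi_k|\le C_*\varepsilon_k,\qquad\varepsilon_k\le C_*\varepsilon_0\,\alpha_2^{j/4}.$$

*The announced length lies in $[\Lambda^{-2},4M+2]$. The announced formula is $\eta=\sigma(\eta_k^0+t\eta_k^1)$, where $\eta_k^0,\eta_k^1$ are orthogonal to $d_k$ and of norm at most $C_*\varepsilon_k$.*

*(ii) In the slab $|u|\le U+3$, we have $|v|<1$ (unscaled) and $|\lambda_j|\le C_0$ on $D_k$, and $\lambda_j\le2C_0$ on all recent lines. For every round $i\le j-N_1$, the inequality $\lambda_j\ge-C_0-3$ implies $\lambda_i\ge2C_0+1$.*

*(iii) For $k\ge1$, $t\ge0$ and every recent $i\le k-2$,*

$$\mathrm{dist}(X_k+td_k,D_{k-1})\ge c_*t,\qquad\mathrm{dist}(X_k+td_k,D_i)\ge c_*.$$

**Proof.** We check by induction on the moves that lemma 2.2 applies with a compact set and a constant that do not depend on $\Lambda$. We also check that each round starts with $\pi\in K_1$ and $2M+\frac32\le|u|\le U-1$. In this proof, $c$ denotes positive constants independent of $\Lambda$.

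*Positions.* The moves of a round other than the last two change $u$ by at most $4(N_0+1)ML_0=1/(20M)$ in total. They are therefore ordinary.

In the first case of (3.3), the last two moves decrease $|u|$ by an amount between $1/M$ and $1$. They are ordinary too. The round decreases $|u|$ by at least $1/(2M)$ and leaves it above $2M+\frac32$.

In the second case, suppose for instance that $u<0$. The move of length $L'$ starts in $[-2M-4,-2M-1]$ and ends in $[-2M,2M]$. The move of length $L''$ ends in $[2M+2,U-1]$. Both are crossing. This case occurs at least once in any $2MU+1$ consecutive rounds.

*Hypotheses of lemma 2.2.* The scalings $R_\sigma$ commute with the group action. By (3.2) and (3.5), the transport block therefore starts in $K_0$ for large $\Lambda$. By (3.4), the next round starts in $K_1$. Since there are finitely many lists, all the shapes lie in one compact set.

The slopes after a turn are within $\rho_0+O(1/\Lambda)$ of the nominal one, so $|s|\le2$. Statement 2 of (3.1) gives $P'\ge c\varepsilon$. Hence $P\ge c\varepsilon$ up to the start of the next block, with a constant that does not depend on earlier blocks. By lemma 2.2 (i), $\nu\ge c\varepsilon/\Lambda^2$ after the turn and $\nu\ge c\varepsilon$ after each shear, as the following move requires.

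The product $S\varepsilon$ equals $1$ initially and has a fixed positive lower bound after each crossing move. This bound does not depend on the previous value of $S\varepsilon$. An ordinary move, followed if necessary by the change of coordinates, multiplies $S\varepsilon$ by at least $\sigma_0^{1/2}/2$. The number of consecutive ordinary moves is bounded, so $S\varepsilon\ge c$ throughout. This closes the induction.

*Point (i).* Each move multiplies $\varepsilon$ by at most $1+O(1/\Lambda)$, and each turn by at most $\alpha_2^{1/2}+O(1/\Lambda)$. So a round multiplies it by at most $\alpha_2^{1/4}$. The other assertions follow from lemma 2.2 and the definitions of the moves.

*Point (ii).* The sum of the values of $t$ in a round is at most $2U+1$, and $|s|\le2$. On $D_k$, in the slab, $v$ is therefore within $C_0r_j$ of its value at the start of the round. Hence $|\lambda_j|\le C_0$ and $|v|\le C_0\sum r_i<1$ there.

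In the last two moves of a round, the $v_1$-component of $d$ is at least $4/5$. Consequently

$$V_{j+1}-V_j\ge\Big(\frac4{5M}-\frac1{10M}\Big)r_j\ge\frac{r_j}{2M}.$$

For large $\Lambda$ we have $r_i\le2r_{i+N_1}$ for all $i$. This gives the bound on the recent lines. For $i\le j-N_1$, it also gives $V_j-V_i\ge N_1r_i/(4M)\ge(3C_0+4)r_i$, which implies the last assertion.

*Point (iii).* Consider a block starting at $k$. If $k>0$, assume inductively that

$$\mathrm{dist}(X_k+td_k,D_{k-1})\ge ct/\Lambda,\qquad\mathrm{dist}(X_k,D_i)\ge c/\Lambda\quad\text{for }t\ge0\text{ and recent }i\le k-2.\tag{3.7}$$

We treat the rays of indices $k+1,\dots,k+4$, first against the recent lines of index $i\le k$.

The four directions equal $d'+O(1/\Lambda)$. Along each of them, a suitably signed distance to $E_i$ grows at a rate of at least $c_1/2$. The point $X_{k+1}$ lies in $E_k$ and is within $O(\Lambda^{-2})$ of every $E_i$. So the rays $k+2,k+3,k+4$ are at distance at least $c$ from every $E_i$.

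Since $|d|\le3$, the distance from $X_{k+1}+td_{k+1}$ to $D_i$ is at least

$$\begin{cases}c_1t/2&\text{if }i=k,\\ \max(c_1t/2,\ c\Lambda^{-3}-3t)&\text{if }i=k-1,\\ \max(c_1t/2,\ c/\Lambda-3t)-O(\Lambda^{-2})&\text{if }i\le k-2.\end{cases}$$

For large $\Lambda$, the last two expressions have positive lower bounds independent of $t$.

It remains to treat the lines $D_i$ with $k+1\le i\le k+3$. The directions $d_{k+1},\dots,d_{k+4}$ have the same $u$-component. So there is one sign, the same for the three shears, for which $\ell_i:=\pm\ell(s_i,l)$ is a positive multiple of $-\eta$ at move $i$. The vectors $\ell_i$ have the same $v$-component, and $\ell_i^Td_i=0$. For $i<i'\le k+4$, it follows that

$$\ell_i^Td_{i'}=\sum_{i\le h<i'}\ell_h^Td_{h+1}.$$

By lemma 2.2 (ii), each term is at least $c/\Lambda^2$, and those with $h\ge k+2$ are at least $c/\Lambda$. The affine function $\ell_i^T(X-X_i)$ vanishes on $D_i$ and increases at these rates along all the later rays considered. This gives the remaining inequalities of (iii).

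It also gives (3.7) at $k+4$, with a constant that does not depend on the one at $k$. ∎

## 4. The objective function

From now on $\Lambda$ is fixed, and constants may depend on it. They do not depend on $k$, on $\varepsilon_0$ or on the procedure.

### 4.1. The model of a move

Let $\bar\sigma$ be a nonincreasing $C^\infty$ function, equal to $1$ on $]-\infty,1]$ and to $\sigma_0$ on $[2,\infty[$. Let $\bar\chi$ be a $C^\infty$ function, equal to $1$ on $]-\infty,\alpha_2]$, with $\bar\chi(1)=0$. For move $k$, of length $L_k$, define

$$\sigma_k(t):=\bar\sigma(t/L_k),\qquad\eta_k(t):=\bar\chi(\sigma_k(t))\,\sigma_k(t)\,(\eta_k^0+t\eta_k^1),$$

$$h_k(X):=-P_k\int_0^t\sigma_k+\eta_k(t)^T(X-X_k),\qquad\text{where }t=-a_k^T(X-X_k)/P_k.$$

The model is

$$F_k(X,z):=F_{k-1}(x_k)+h_k(X)+W(u)\,\big(z-z_k-\xi_k^T(X-X_k)\big)=:W(u)z+Q_k(X),\tag{4.1}$$

with $F_{-1}:=0$. At the point $x_k+t(d_k,\xi_k^Td_k)$ of the search line, the last parenthesis vanishes and $\eta_k(t)^Td_k=0$. Hence

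$$F_k=F_k(x_k)-P_k\int_0^t\sigma_k,\qquad\nabla F_k^T(y,\zeta)=\big(\sigma_k(t)a_k+\eta_k(t)\big)^Ty+W(u)(\zeta-\xi_k^Ty).\tag{4.2}$$

In particular $\nabla F_k(x_k)=g_k$. Wherever $\sigma_k(t)\le\alpha_2$, the gradient is exactly the one announced for the move.

### 4.2. The background function

Choose $C^\infty$ functions $\Phi_1,\Phi_2$ on $\mathbb R$ and $\Theta$ on $\mathbb R^3$ as follows.

- $\Phi_1\ge-1$ is coercive, $\Phi_1(r)=r$ for $r\ge-\frac12$, and its only critical point is a nondegenerate minimum at $r=-1$.
- $\Phi_2\ge0$ vanishes exactly on $[-\frac12,\infty[$.
- $\Theta\ge0$ is convex and coercive, vanishes on $\{|u|\le U,\ |v|\le1\}$, and is at least $3$ for $|u|\ge U+1$.

In the unscaled coordinates, put

$$\bar f(X,z):=\Phi_1(r)+\Phi_2(r)|X|^2+\Theta(X),\qquad r:=W(u)z.$$

Then $\bar f\in\mathcal F$, and $\bar f=W(u)z+\Theta(X)$ for $|z|\le\frac12$.

In the global coordinates $(X,r)$, we have $\partial\bar f/\partial r=1$ for $r\ge-\frac12$. For $r<-\frac12$, the gradient in $X$ vanishes only at $X=0$. So the only critical point of $\bar f$ is $(X,z)=(0,-1)$, and it is a nondegenerate minimizer.

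Let $\kappa:\mathbb R^4\to[0,1]$ be a $C^\infty$ function, equal to $1$ near $\{|u|\le U+1,|v|\le1,|z|\le\frac14\}$ and supported in $\Omega\times[-\frac12,\frac12]$, where $\Omega:=\{|u|\le U+2,\ |v|\le2\}$.

### 4.3. Joining the models

Let $\chi:\mathbb R\to[0,1]$ be $C^\infty$, equal to $0$ on $]-\infty,1]$ and to $1$ on $[2,\infty[$. For $0<\rho<\frac12$ and an index $k\ge1$ of round $j$, put

$$\chi_k(X):=\chi\big(\lambda_j(X)+C_0+3\big)\prod_{i<k,\ i\text{ recent}}\chi\big(\mathrm{dist}(X,D_i)/\rho\big).$$

By proposition 3.1 (ii), in the slab $|u|\le U+2$,

$$\chi_k=0\ \text{ near every }D_i\text{ with }i<k,\qquad\chi_k=1\ \text{ where }\lambda_j\ge2C_0+1.\tag{4.3}$$

Define

$$\psi_0:=Q_0,\qquad\psi_k:=\psi_{k-1}+\chi_k(Q_k-\psi_{k-1}),\qquad f_k:=\bar f+\kappa\psi_k\in\mathcal F.\tag{4.4}$$

The function $f_k$ is determined by the outcomes of the moves before $k$. The outcome of move $k$ is obtained by running the procedure on $f_k$.

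**Proposition 4.1.** *There exist $\rho>0$ and $\varepsilon_0>0$ such that, for every deterministic Wolfe procedure started from the data $(x_0,B_0)$ of section 3.3, each step so obtained is an outcome (2.2), (2.10) of the announced move. The functions $f_k$ converge in $C^\infty$ to some $f\in\mathcal F$ whose only critical point is a nondegenerate minimizer. On $f$, the procedure generates the points $x_k$, and $\partial f/\partial z\,(x_k)\ge\Lambda^{-2}$ for all $k$.*

**Proof.** Suppose that the steps before $k$ were outcomes of the announced moves, with the values and gradients given by (4.2).

*Size of the corrections.* By (4.1),

$$Q_k-Q_{k-1}=h_{k-1}(X_k)+h_k-h_{k-1}-W(u)(\xi_k-\xi_{k-1})^T(X-X_k).\tag{4.5}$$

By proposition 3.1 (i), in the coordinates of round $j$, the derivatives of (4.5) of any fixed order are $O\big(\varepsilon_k(1+|X-X_k|)^2\big)$.

Let $i$ be the last index of round $j-N_1$, or $i=0$ if $j<N_1$. By proposition 3.1 (ii) and (4.3), $\psi_i=Q_i$ on $\Omega$ near the support of $\chi_k$. We apply

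$$Q_k-\psi_{k-1}=(Q_k-Q_{k-1})+(1-\chi_{k-1})(Q_{k-1}-\psi_{k-2})$$

repeatedly, down to the index $i$. This writes $\psi_k-\psi_{k-1}$ as a sum of boundedly many differences (4.5), multiplied by boundedly many cutoffs. The amplitudes and the scales involved are comparable with $\varepsilon_k$ and $r_j$. In the unscaled coordinates we obtain, for every order $N$,

$$\|\psi_k-\psi_{k-1}\|_{C^N(\Omega)}\le C(N,\rho)\,\varepsilon_0\,\alpha_2^{j/4}\,r_j^{-N-2}.\tag{4.6}$$

The right-hand side is summable over $k$.

On the $k$-th search line, $z=\sum_{1\le i\le k}(\xi_i-\xi_{i-1})^T(X-X_i)$. This is likewise $O(\varepsilon_0)$ for $X\in\Omega$. Once $\rho$ is fixed, we can therefore choose $\varepsilon_0$, independently of $k$ and of the procedure, so that

$$\|\kappa\psi_k\|_{C^1}\le\tfrac12\Lambda^{-2},\qquad|z|\le\tfrac14\ \text{ on the search lines for }|u|\le U+2.\tag{4.7}$$

*The earlier steps are preserved.* By (4.3), $f_k=f_{k-1}$ near the search lines of index less than $k$. By definition 1.1 (b), the run on $f_k$ reaches the same $x_k$, $g_k$ and $B_k$ as the run on $f_{k-1}$.

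*No step is accepted near $x_k$.* Let $k\ge1$ and $t_0:=3\rho/c_*$. The point $X_k$ lies on the ray $k-1$ at a parameter $t\ge\Lambda^{-2}$. By proposition 3.1 (ii) and (iii), if $\rho$ is small, $\psi_{k-1}=Q_{k-1}$ on the ball of center $X_k$ and radius $4t_0$. On this ball,

$$\psi_k-Q_k=(1-\chi_k)(Q_{k-1}-Q_k).$$

The models $F_{k-1}$ and $F_k$ have the same value and gradient at $x_k$. So $Q_k-Q_{k-1}$ vanishes at $X_k$ with its gradient, and its second derivatives are $O(\varepsilon_k)$. Since $\nabla\chi_k=O(1/\rho)$, we get $\nabla(\psi_k-Q_k)=O(\rho\varepsilon_k)$ on the ball, with a constant independent of $\rho$.

Every $t\in[L_k,ML_k]$ is a possible outcome in proposition 3.1. The segment $0\le t\le ML_k$ of the ray therefore lies in $|u|\le U$, where $\Theta$ and $\nabla\Theta$ vanish. If $t_0<\Lambda^{-2}$, the derivative of $f_k$ along the ray is thus $-P_k+O(\rho\varepsilon_k)$ for $0\le t\le t_0$.

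We fix $\rho$ so small that this derivative is less than $-\alpha_2P_k$. Then (1.4) fails for $t\le t_0$. For $k=0$ we simply put $t_0=0$.

*The accepted step.* At points of the ray with $|u|\ge U+1$, we have $f_k\ge-1+3-1>0\ge f_k(x_k)$, so (1.3) fails.

Near the other points with $t>t_0$, we have $\psi_k=Q_k$ by proposition 3.1 (ii) and (iii), and $\kappa=1$ by (4.7). So $f_k=F_k+\Theta$ there. Since $\Theta\ge0$, (1.3) and (4.2) imply

$$\alpha_1t\le\int_0^t\sigma_k\le2L_k+\sigma_0t,$$

that is, $t\le ML_k$. At the accepted point, $f_k$ therefore has the value and the gradient of $F_k$. Condition (1.4) now reads $\sigma_k(t)\le\alpha_2$, which implies $t>L_k$. Hence (2.10) holds with $\sigma=\sigma_k(t)$, and (4.2) gives (2.2) with the announced $\eta$. The induction is complete.

*The limit.* By (4.6), $f_k\to f$ in $C^\infty$. The difference $f-\bar f$ has compact support, so $f\in\mathcal F$. On the support of $\kappa$, (4.7) gives $\partial f/\partial z\ge\frac12\Lambda^{-2}$. Elsewhere $f=\bar f$. So $f$ has the same unique critical point as $\bar f$, with the same Hessian.

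Let $i$ be an index of round $j$. The cutoffs of the rounds $j+N_1,j+N_1+1,\dots$ all vanish on $\{\lambda_j<2C_0+1\}$. The finitely many other cutoffs of index greater than $i$ vanish near $D_i\cap\Omega$. Hence $f=f_k$ in a neighborhood of the search lines of index at most $k$.

By definition 1.1 (b), the run on $f$ is the one we have constructed. Finally, $\partial f/\partial z\,(x_k)=W(u_k)\ge\Lambda^{-2}$. ∎

## 5. Nonconvergence results

**Theorem 5.1 (unconstrained problems).** *Let $p\ge4$ and $0<\alpha_1<\alpha_2<1$. Let $x_0\in\mathbb R^p$ and let $B_0$ be symmetric positive definite. For every deterministic Wolfe procedure, there is a $C^\infty$ function $f$ with compact level sets, whose only critical point is a nondegenerate global minimizer, such that the iteration (1.1)-(1.2) is infinite and*

$$\inf_k\|\nabla f(x_k)\|>0.$$

*In particular, this holds for the BFGS method and for the DFP method.*

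**Proof.** For $p=4$ and the starting data of section 3.3, this is proposition 4.1.

For $p>4$, add to each function of four variables the squared norm of the remaining variables. Start these variables at zero, and border the initial matrix with an identity block. The additional variables remain zero and the matrices remain block diagonal. A procedure on $\mathbb R^p$ thus induces one on $\mathbb R^4$, to which proposition 4.1 applies.

These starting data do not depend on the procedure, and an affine change of variables carries them to any given $(x_0,B_0)$. Such a change preserves $\mathcal F$ and (1.1)-(1.4), and it transforms a deterministic Wolfe procedure into another one. We apply the result to the transformed procedure and change the variables back. ∎

We return to the problem $\min\{f(x):c(x)=0\}$, with $m\ge1$ constraints on $\mathbb R^n$, and to the reduced secant algorithm (3.7) of Gilbert (1988). That algorithm uses a right inverse $A^-$ of the constraint Jacobian and a basis $Z^-$ of its kernel. It first makes a transversal step from $x_k$ to $y_k$. It then runs a piecewise linear longitudinal search, driven by an interpolation function and an extrapolation function, and updates the inverse reduced matrix $H_k$ by the BFGS formula.

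By theorem 2.1 of that paper, when the domain is $\mathbb R^n$ and the penalty function is bounded below, the longitudinal search terminates. It does so at a point satisfying an Armijo condition on the penalty function and the curvature condition on the reduced gradient $g$.

Write $x=(x',x'')\in\mathbb R^{n-m}\times\mathbb R^m$. We consider constraints in graph form, with the usual variable reduction operators:

$$c(x)=x''-h(x'),\qquad Z(x)^-=\begin{pmatrix}I\\ \nabla h(x')\end{pmatrix},\qquad A(x)^-=\begin{pmatrix}0\\ I\end{pmatrix}.\tag{5.1}$$

**Theorem 5.2 (reduced secant algorithm).** *Let $n-m\ge4$ and let $h$ be any smooth map, possibly linear. Fix any admissible constants, starting data, interpolation function and extrapolation function in Gilbert's algorithm, and run it with (5.1) and without its stopping test. There is a $C^\infty$ objective such that:*

*(i) the problem has compact feasible level sets and exactly one stationary point, which satisfies the second order sufficient conditions;*

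*(ii) every search of the algorithm terminates, and $\inf_k\|g(y_k)\|>0$.*

**Proof.** Take objectives $f(x')$ with $f\in\mathcal F$ on $\mathbb R^{n-m}$. The reduced gradient is $\nabla f(x')$ and the multiplier estimate is identically zero. The penalty function is therefore $f+p_k\|c\|$, where $p_k>0$ is the penalty factor. It is bounded below.

The unit transversal step leaves $x'$ unchanged and makes $c$ zero. It is accepted, so $c(y_k)=0$.

The longitudinal search terminates by the theorem just quoted. Wherever the corners of its path are placed, the $x'$-component of the path is $x_k'-\tau H_k\nabla f(x_k')$. The penalty term is nonnegative and vanishes at $y_k$, so the Armijo condition on the penalty function implies (1.3) for $f$. The curvature condition is (1.4), and the update is (1.2) with $\varphi_k=0$ and $B_k=H_k^{-1}$.

The algorithm consults $f$ only on these lines. It thus defines a deterministic Wolfe procedure on $\mathbb R^{n-m}$, and theorem 5.1 provides the objective. ∎

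We close with some remarks.

1) In theorem 5.2, the reduced gradients stay away from zero, the multiplier estimates are bounded, the penalty function is bounded below and the domain has no boundary. None of the three alternatives of theorem 4.1 of Gilbert (1988) occurs. Its hypothesis on the matrices cannot be dropped, however the interpolation and extrapolation functions are chosen. In the construction, $S_k\ge c/\varepsilon_k$ grows geometrically.

2) Theorem 5.1 covers every deterministic search along the line whose acceptance tests imply (1.3)-(1.4) with fixed constants. The strong Wolfe conditions are an example, and the search may also monitor the spectrum of the matrices. By contrast, Li and Fukushima (2001) obtain global convergence with Wolfe steps as soon as some updates may be skipped.

3) The function depends on the procedure. The theorem does not provide one function on which a randomized procedure fails. It does not cover procedures that let the constants degenerate along the run, such as $\alpha_2\to1$, nor the dimensions $2$ and $3$. We leave these cases open.
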